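# Subdeterminants of hypergraphs whose bases have few roots

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hypergraph simplex method, a pivot is cheap when the basis has a spanning hypertree with few roots. We ask whether few roots also make few pivots sufficient. Suppose that every basis of a directed hypergraph with $n$ nodes, artificial hyperarcs allowed, has a spanning hypertree with at most $r\ge 1$ roots. For unit multipliers, we prove that all subdeterminants of the incidence matrix are at most $n^{3r^2\log^2(8r)}$ in absolute value, and that no exponent smaller than $r$ is possible. Hence, for unit multipliers and fixed $r$, the flow polyhedron has polynomial diameter, and a randomized simplex method needs polynomially many pivots in expectation. Under the same hypothesis on the bases, and for any rational multipliers, a spanning hypertree of a basis with $O(r^3\log(4r)\log^{3/2}n)$ roots can be found in randomized polynomial time, with degree independent of $r$.

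*Keywords:* Hyperflows; Spanning hypertrees; Root matrix; Subdeterminants; Simplex algorithm

## 1. Introduction

The bases of a network flow problem are triangular. This makes each pivot cheap, and it also implies that the incidence matrix is totally unimodular [6]. In turn, total unimodularity gives polynomial bounds on the diameter and on the number of pivots of suitable simplex methods [3,5,7].

Cambini, Gallo and Scutellà [4] extended the first of these consequences to directed hypergraphs. They represent a basis by a spanning hypertree, which is its triangular part, and by a square *root matrix*, which has one row for each root. With $k$ roots and the inverse of the root matrix at hand, the linear systems of a pivot are solved in $O(k^2+size(\mathcal H))$ time.

Here we ask whether the second consequence extends too: if all the bases of a hypergraph with unit multipliers have small root matrices, must its subdeterminants be small? The network argument, which looks at one basis at a time, breaks down at once. A basis with a single root can have determinant $2^{(n-1)/2}$, because the inverse of its triangular part can have exponential entries. Nevertheless, we show that a bound $r$ on the number of roots of *all* the bases forces the subdeterminants to be polynomial in $n$.

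The closest results we know concern particular classes. For the incidence matrix of an undirected graph, Grossman, Kulkarni and Schochetman [11] proved that the largest subdeterminant is $2^r$, where $r$ is the maximum number of disjoint odd cycles; see [9] for the role of this fact in integer programming. For a network matrix with $r$ additional $0,\pm1$ rows or columns, expansion along these lines gives $n^r$. Both classes satisfy our hypothesis. Our theorem has a larger exponent, but it assumes neither small hyperarcs nor a few lines whose deletion leaves a network. The number of roots of a single matrix has been studied under the names of tearing [2], uniquely restricted matching [10] and zero forcing [1]. We are not aware of earlier work relating its maximum over all bases to subdeterminants in general hypergraphs.

Section 2 defines the parameters. In Section 3 we bound the total number of roots needed by the diagonal blocks of a block triangular submatrix, and in Section 4 we derive the bound on the subdeterminants. Section 5 treats special cases, which also show the limits of the result. The consequences for the simplex method are given in Section 6.

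## 2. Root numbers

Let $\mathcal H=(V,E)$ be a directed hypergraph with $n\ge2$ nodes and $m$ hyperarcs. A hyperarc $e=(T_e,h_e)$ has a tail $T_e\subseteq V$ and a head $h_e\notin T_e$, either of which may be missing. Its column in the incidence matrix $A$ has $+1$ in row $h_e$ and $-\mu_v(e)<0$ in each row $v\in T_e$. We speak of *unit multipliers* when all the $\mu_v(e)$ equal 1. The minimum cost hyperflow problem is

$$\min\{cf:\ Af=b,\ 0\le f\le u\}.$$

In any matrix we call the rows nodes, and we identify a column with the set of nodes where it is nonzero. The submatrix of $M$ with rows $X$ and columns $F$ is $M[X,F]$. The empty matrix is nonsingular, with determinant 1. Logarithms are to base 2.

### 2.1. Spanning hypertrees

Let $M$ be a nonsingular matrix. As in [4], we describe a spanning hypertree of $M$ by a *traversal* $(R,e_1,v_1,\dots,e_q,v_q)$. Here $R$ is the set of *roots*, $v_1,\dots,v_q$ are the other nodes, and the *tree hyperarcs* $e_j$ are columns with

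$$v_j\in e_j\subseteq R\cup\{v_1,\dots,v_j\}.$$

The *root number* $\rho(M)$ is the minimum of $|R|$ over all traversals. The definition in [4] also excludes non-tree hyperarcs contained in $R$. This holds automatically when $|R|$ is minimum, since such a hyperarc could span one of the roots.

Call a square matrix *triangular* if its rows and columns can be permuted to upper triangular form with nonzero diagonal. Then $\rho(M)$ is the order of $M$ minus the largest order of a triangular submatrix.

**Property 2.1.** *If $M$ is block upper triangular with nonsingular diagonal blocks $B_1,\dots,B_L$, then $\rho(M)\le\sum_i\rho(B_i)$. Equality holds if $M$ is block diagonal.*

**Proof.** Triangular submatrices of the blocks combine into a triangular submatrix of $M$. In the block diagonal case, a traversal of $M$ restricts to a traversal of each block. □

### 2.2. The root bound

The algorithm of [4] adds to every node an artificial hyperarc incident to that node only. By a *basis* we always mean a basis of this enlarged matrix, feasible or not. The *root bound* of $\mathcal H$ is the maximum root number of a basis.

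Deleting from a basis its artificial columns, together with their rows, leaves a nonsingular square submatrix of $A$, and every such submatrix arises in this way. The root number does not change. Indeed, the artificial hyperarcs can be put first in a traversal, and conversely they can span none of the remaining nodes. The root bound is therefore

$$r(A)=\max\{\rho(B):\ B\text{ a nonsingular square submatrix of }A\}.$$

We use this definition for every real matrix. For a network, $r(A)=0$.

**Property 2.2.** *Adding one row or one column to $A$ increases $r(A)$ by at most one.*

**Proof.** Let $B$ be a nonsingular submatrix that uses the new line. Expansion along that line gives a nonsingular submatrix $B'$ of $B$, of order one less, that avoids it. Then $\rho(B)\le\rho(B')+1$. □

We need a second parameter. Let $s(A)$ be the maximum of $\sum_i\rho(B_i)$ over all submatrices of $A$ that can be permuted to block upper triangular form with nonsingular diagonal blocks $B_i$. Clearly $r(A)\le s(A)$, and neither parameter increases on passing to a submatrix. The advantage of $s$ is that, directly from its definition,

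$$s\begin{pmatrix}A'&*\\0&A''\end{pmatrix}\ \ge\ s(A')+s(A''),\tag{2.1}$$

where $A'$ and $A''$ may be rectangular.

## 3. Block triangular submatrices

The inequality in Property 2.1 can be far from tight. A hyperarc left over in one block may span a node of another, so that a single root serves many blocks. We show next that, when this happens on a large scale, some other choice of blocks needs many roots.

### 3.1. Root paths

Let $M$ be nonsingular. Choose a bijection $v\mapsto g_v$ from its nodes to its columns with $v\in g_v$, which exists because $\det M\neq0$. Let $D$ be the digraph with an arc $(v,v')$ for each $v'\in g_v\setminus\{v\}$.

Fix a traversal with $k$ roots. List the roots first and then $v_1,\dots,v_q$. The *time* of a node is its position in this list, and $U_t$ is the set of the first $t$ nodes. Put

$$\partial U_t=\{v\in U_t:\ g_v\not\subseteq U_t\}.$$

The following lemma is a matrix version of the forcing chains of zero forcing, and of their use in bounding pathwidth [1].

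**Lemma 3.1.** *There are $k$ disjoint directed paths in $D$, called root paths, along which time increases, and such that for every $t$ each node of $\partial U_t$ is the last node in $U_t$ of some root path.*

**Proof.** If $g_v=e_j$ and $v\ne v_j$, put $next(v)=v_j$. Since $v_j$ is the latest node of $e_j$, the pair $(v,next(v))$ is an arc of $D$ along which time increases. The map $next$ is injective, and no root is in its range.

Call $v_j$ *fixed* if $g_{v_j}=e_j$. A fixed node is neither in the domain nor in the range of $next$, while every other non-root node is in the range. Hence $next$ splits the nodes that are not fixed into $k$ paths, which start at the roots.

Let $v\in\partial U_t$. Then $v$ is not the latest node of $g_v$, so it is not fixed. If $next(v)$ is defined, it is the latest node of $g_v$, and so it lies outside $U_t$. □

Now let $C_1,C_2,\dots$ be disjoint node sets, each of which has at least two nodes and induces a strongly connected subgraph of $D$. Associate with $C_i$ the interval $I_i=[a_i,z_i]$, where $a_i$ is the earliest time of a node of $C_i$ and $z_i$ is the latest time of a node of $\bigcup_{v\in C_i}g_v$. Note that $a_i<z_i$.

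**Lemma 3.2.**

(i) *If $z_i<a_j$, then no column $g_v$ with $v\in C_i$ meets $C_j$.*

(ii) *Every $C_i$ meets a root path.*

(iii) *If the union of some of the sets $C_i$ meets only $p$ root paths, then each integer $t$ belongs to at most $p+1$ of their intervals.*

**Proof.** Part (i) follows from the definitions.

Suppose that $a_i\le t<z_i$. We claim that $C_i$ meets $\partial U_t$. If $C_i\not\subseteq U_t$, strong connectivity gives an arc from $C_i\cap U_t$ to $C_i\setminus U_t$. If $C_i\subseteq U_t$, the claim follows from $t<z_i$. By Lemma 3.1, some root path has its last node in $U_t$ inside $C_i$. Taking $t=a_i$ proves (ii).

For (iii), at most one interval containing $t$ has $a_i=t$. The others satisfy $a_i\le t-1<z_i$, so each of the corresponding sets contains the last node in $U_{t-1}$ of a root path. These paths are distinct, since the sets are disjoint. □

### 3.2. The roots of the diagonal blocks

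**Theorem 3.1.** *If $A$ is a real matrix with $r(A)\le r$, where $r\ge1$ is an integer, then*

$$s(A)\le r^2\log(4r).$$

**Proof.** Let $M$ be a block upper triangular submatrix of $A$ with nonsingular diagonal blocks $B_1,\dots,B_L$. Thus the columns of $B_i$ meet only the nodes of $B_1,\dots,B_i$. Choose the bijection $v\mapsto g_v$ block by block.

We may assume that the node sets $C_i$ of the blocks are the strong components of $D$. In fact, splitting a block along its strong components gives a finer block triangular form with nonsingular blocks, and by Property 2.1 it does not decrease $\sum_i\rho(B_i)$.

Since $M$ is nonsingular, it has a traversal with at most $r$ roots. Take the corresponding root paths. Along each of them time increases and the block index does not increase.

Give index $i$ the weight $w_i=\rho(B_i)$, and consider from now on only the indices with $w_i\ge1$. Their sets $C_i$ have at least two nodes, so the intervals $I_i$ are defined. Introduce the strict partial order

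$$i\prec j\quad\Longleftrightarrow\quad i>j\ \text{ and }\ z_i<a_j.$$

*Every chain has weight at most $r$.* Let $i\prec j$. The columns of $B_i$ miss $C_j$ by Lemma 3.2(i), and the columns of $B_j$ miss $C_i$ because $j<i$. So the blocks of a chain form a nonsingular block diagonal submatrix of $A$. By Property 2.1 its root number is the weight of the chain, which is therefore at most $r$.

*Every antichain $\mathcal A$ has at most $r\log(4r)$ elements.* Suppose that a root path $P$ meets $C_i$ and later $C_j$, with $i,j\in\mathcal A$ distinct. Then $i>j$ and $a_i<z_j$. Since $i\not\prec j$, we also have $a_j\le z_i$, so $I_i$ and $I_j$ intersect. Pairwise intersecting intervals have a common point. Hence we can fix an integer $t_P$ such that

$$t_P\in I_i\quad\text{whenever } i\in\mathcal A \text{ and } P \text{ meets } C_i.\tag{3.1}$$

We prove by induction on $p$ that a subfamily of $\mathcal A$ whose sets meet $p$ root paths in total has at most $p\log(4p)$ elements. This expression is read as 0 for $p=0$, in which case the statement is Lemma 3.2(ii).

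For $p\ge1$, let $t$ be a median of the $p$ numbers $t_P$, chosen among these numbers. Let $p_1$ of them be smaller than $t$ and $p_2$ larger. Then $p_1,p_2\le p/2$ and $p_1+p_2\le p-1$. By (3.1), the sets whose intervals lie entirely before $t$ meet at most $p_1$ root paths, and those whose intervals lie entirely after $t$ meet at most $p_2$. By Lemma 3.2(iii), at most $p+1$ of the intervals contain $t$. So the subfamily has at most

$$p+1+(p_1+p_2)\log(2p)\ \le\ p+1+(p-1)\log(2p)\ \le\ p\log(4p)$$

elements. This completes the induction, and the bound on $|\mathcal A|$ follows because there are at most $r$ root paths.

We conclude with the weighted form of Mirsky's argument [14]. Let $W_i\le r$ be the maximum weight of a chain whose last element is $i$. For $\ell=1,\dots,r$ put

$$\mathcal A_\ell=\{i:\ W_i-w_i<\ell\le W_i\}.$$

If $i\prec j$, then $W_i\le W_j-w_j$, so each $\mathcal A_\ell$ is an antichain. Each index $i$ belongs to exactly $w_i$ of these sets. Thus

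$$\sum_iw_i=\sum_{\ell=1}^r|\mathcal A_\ell|\le r^2\log(4r).\qquad\square$$

## 4. Subdeterminants

A traversal with few roots lets us cut a matrix, at any time, into two parts joined by a short Laplace expansion. We use (2.1) to choose a time at which $s$ is halved on both sides.

By a *term* of a square matrix we mean one of the signed products in the permutation expansion of its determinant.

**Theorem 4.1.** *Let $A$ be a real matrix with $n$ rows, with $r(A)\le r$ for an integer $r\ge1$, and let $s=s(A)$. The determinant of every square submatrix of $A$ is the sum of at most $n^{3s\log(8r)}$ of its terms.*

**Proof.** A zero determinant is an empty sum. For real $x\ge0$, let $N(x)$ be the least number of terms that suffices for all nonsingular submatrices $M$ with $s(M)\le x$. If $x<1$, these matrices are triangular, and $N(x)=1$. We show that

$$N(x)\le n^{3\min(r,x)}\,N(x/2)^2\qquad(x\ge1).\tag{4.1}$$

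It is enough to consider a nonsingular submatrix $M$ with $x/2<s(M)\le x$. Let $X$ be its row set and $F$ its column set. Take a traversal with $k=\rho(M)\le\min(r,x)$ roots, and let $F_t$ be the set of columns contained in $U_t$.

These columns are independent, and they include the tree hyperarc of every non-root node of $U_t$. Hence

$$0\le|U_t|-|F_t|\le k.\tag{4.2}$$

Let $t\ge1$ be the first time at which $s(M[U_t,F_t])>x/2$, and put

$$M'=M[U_{t-1},F_{t-1}],\qquad M''=M[X\setminus U_t,\,F\setminus F_t].$$

Then $s(M')\le x/2$. Since $M[X\setminus U_t,F_t]=0$, inequality (2.1) gives $s(M'')\le x/2$ as well.

Expand $\det M$ along the columns $F_{t-1}$. A nonzero summand must use rows of $U_{t-1}$ for these columns. With $d=|U_{t-1}|-|F_{t-1}|$, there are therefore at most $n^d$ nonzero summands. Each is, up to sign, a minor of $M'$ times a complementary minor. The rows of the latter are $X\setminus U_t$ together with $d+1$ rows of $U_t$.

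Expand the complementary minor along these $d+1$ rows, one after the other. This gives at most $n^{d+1}$ summands. Each is, up to sign, a product of $d+1$ entries and of a minor with row set $X\setminus U_t$. That minor vanishes unless its columns avoid $F_t$, in which case it is a minor of $M''$.

Finally, replace each minor of $M'$ and of $M''$ by a sum of at most $N(x/2)$ of its terms. We obtain $\det M$ as a sum of at most $n^{2d+1}N(x/2)^2$ of its terms. By (4.2), $2d+1\le2k+1\le3\min(r,x)$, and (4.1) follows.

Iterating (4.1), we get

$$\log_nN(s)\le3\sum_{j\ge0:\ 2^j\le s}\min(2^jr,\,s).$$

The indices with $2^jr<s$ contribute at most $2s$ to the sum. The others satisfy $s/r\le2^j\le s$, so there are at most $1+\log r$ of them, and each contributes $s$. Hence $\log_nN(s)\le3s(3+\log r)=3s\log(8r)$. □

Let $\Delta(A)$ be the largest absolute value of a subdeterminant of $A$. Our main result is the following.

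**Theorem 4.2.** *Let $\mathcal H$ have $n$ nodes, unit multipliers and root bound at most $r$, where $r\ge1$ is an integer. Then*

$$\Delta(A)\le n^{\gamma(r)},\qquad\gamma(r)=3r^2\log^2(8r).$$

*The same holds for every $0,\pm1$ matrix with $n$ rows and $r(A)\le r$.*

**Proof.** Every term has absolute value at most 1. Apply Theorem 4.1, and bound $s(A)$ by Theorem 3.1. □

## 5. Special cases

### 5.1. Networks with additional hyperarcs

The exponent in Theorem 4.2 has to grow at least linearly with $r$.

**Proposition 5.1.** *For all integers $r,q\ge1$, there is a hypergraph with $n=r(q+1)$ nodes, unit multipliers and root bound at most $r$, for which $\Delta(A)\ge(n/r-1)^r$.*

**Proof.** Take nodes $x,y_1,\dots,y_q$, the arcs $(\{x\},y_i)$, and one headless hyperarc with tail $\{y_1,\dots,y_q\}$. Adding the columns of the arcs to the last column leaves $-q$ in row $x$ and zero elsewhere. So the determinant is $\pm q$.

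The disjoint union of $r$ copies has determinant $\pm q^r$. It is a network with $r$ additional columns, so Property 2.2 applies. □

### 5.2. Undirected graphs

Represent each edge of a graph by a headless hyperarc whose tail consists of its two ends, with unit multipliers. Each connected component of a nonsingular submatrix either is triangular, or contains exactly one cycle, which is odd, and needs exactly one root. The root bound is thus the maximum number of node-disjoint odd cycles, and [11] gives $\Delta(A)=2^{r(A)}$.

There are graphs with no two disjoint odd cycles from which arbitrarily many nodes must be deleted to leave a bipartite graph [15]. So even root bound 1 does not imply that a bounded number of rows and columns can be deleted to leave a totally unimodular matrix.

### 5.3. Gainfree hypergraphs

In a gainfree Leontief substitution problem, the support of each basic feasible solution is a hypertree with no roots [4,12]. The following example shows that such information on single bases does not bound $\Delta(A)$.

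Take nodes $x_0,\dots,x_q$ and $y_0,\dots,y_{q-1}$, so that $n=2q+1$. Take the hyperarcs $(\{x_i\},y_i)$ and $(\{x_i,y_i\},x_{i+1})$, $0\le i<q$, with unit multipliers. They form a hypertree rooted at $x_0$, and with zero costs the potential doubles from $x_i$ to $x_{i+1}$.

Adding $(\{x_q\},\emptyset)$ gives a basis with one root and determinant $\pm2^q$. Adding $(\emptyset,x_0)$ instead gives a cycle-free, hence gainfree, hypergraph. Its only basis without artificial hyperarcs has no roots, and still $\Delta(A)\ge2^q$.

### 5.4. Generic multipliers

With unit multipliers, hypergraphs of small root bound can be dense, since they include all networks. This relies on cancellation in the determinants. Without cancellation, a small root bound forces a simple structure.

Let $\tau(\mathcal H)$ be the least number of nodes and hyperarcs whose deletion from the bipartite node-hyperarc incidence graph leaves a forest.

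**Theorem 5.1.** *Suppose that the multipliers are algebraically independent over $\mathbb Q$, and that $r=r(A)\ge1$. Then*

$$r\le\tau(\mathcal H)=O\bigl(r^3\log^2(4r)\bigr).$$

**Proof.** A nonsingular matrix whose incidence graph is a forest is triangular. The first inequality then follows from Property 2.2.

For the second, take $\nu$ disjoint cycles of the incidence graph. Let $C_i$ be the node set of the $i$-th cycle, and let $g_v$ be the hyperarc that follows $v$ on its cycle.

Each column has at most one nonzero entry that is not the negative of a multiplier. So the nonzero terms of a square submatrix are distinct monomials in the multipliers, up to sign, and they cannot cancel. Therefore the nodes and hyperarcs of any subfamily of the cycles form a nonsingular submatrix.

Apply Section 3.1 to the submatrix formed by all $\nu$ cycles, using a traversal with at most $r$ roots. By Lemma 3.2(iii), no integer lies in more than $r+1$ of the intervals. They can thus be colored with $r+1$ colors so that intervals of the same color are disjoint, and some color is used at least $\nu/(r+1)$ times.

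By Lemma 3.2(i), the cycles of this color give the diagonal blocks of a block triangular submatrix. None of these blocks is triangular, since each has at least two nonzero terms. By Theorem 3.1,

$$\nu\le(r+1)\,s(A)\le(r+1)\,r^2\log(4r).$$

By the Erdős–Pósa theorem [8], a graph with at most $\nu$ disjoint cycles becomes a forest after the deletion of $O(\nu\log(\nu+1))$ vertices. The result follows. □

## 6. Consequences for the simplex method

### 6.1. The number of pivots

We use the following results of Dadush and Hähnle [5], which sharpen those of [3,7]. Let $\{x\in\mathbb R^d:Gx\le g\}$ be a pointed polyhedron, where $G$ is integral and $\Delta(G)\le\Delta$. Then its diameter is $O(d^3\Delta^2\log(2d\Delta))$. Moreover, starting from a given vertex, a randomized shadow vertex simplex method optimizes any bounded linear objective in $O(d^4\Delta^2\log(2d\Delta))$ expected pivots.

**Theorem 6.1.** *Consider a feasible hyperflow problem with unit multipliers and root bound at most $r$, where $r\ge1$ is an integer. Put $\Delta=n^{\gamma(r)}$.*

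(i) *Every root matrix of every basis is integral, and its entries and its determinant are at most $\Delta$ in absolute value.*

(ii) *The polyhedron of feasible flows has diameter $O(m^3\Delta^2\log(m\Delta))$.*

(iii) *If the optimum is finite, the method of [5] reaches it from any vertex in $O(m^4\Delta^2\log(m\Delta))$ expected pivots.*

*For fixed $r$, these bounds are polynomial in $n$ and $m$, and they do not depend on demands, capacities or costs.*

**Proof.** In the canonical form of [4], a basis is written $M=\begin{pmatrix}B&C\\U&Q\end{pmatrix}$, where $U$ is the triangular part, and its root matrix is $M_R=C-BU^{-1}Q$. We have $\det U=\pm1$. Hence $\det M_R=\pm\det M$, and each entry of $M_R$ is, up to sign, the determinant of $U$ bordered by one row and one column of $M$. Artificial columns do not increase $\Delta(A)$, so (i) follows from Theorem 4.2.

The feasible flows form a pointed polyhedron in $\mathbb R^m$, whose constraint matrix consists of rows of $A$, $-A$, $I$ and $-I$. Its subdeterminants are again at most $\Delta$ in absolute value. This gives (ii) and (iii). □

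### 6.2. How to find a spanning hypertree

A root set of size $r$ can be found by trying all $\binom nr$ candidates. Theorem 3.1 lets us avoid this enumeration, at the price of more roots. The multipliers need not be equal to 1.

**Theorem 6.2.** *Let $M$ be a nonsingular rational matrix of order $n$ with $r(M)\le r$, where $r\ge1$ is an integer. A traversal of $M$ with $O(r^3\log(4r)\log^{3/2}n)$ roots can be found in polynomial time, randomization being allowed. The degree of the polynomial does not depend on $r$.*

The hypothesis holds for every basis of a hypergraph with rational multipliers and root bound at most $r$.

**Proof.** Compute a bijection $v\mapsto g_v$ by bipartite matching, and form the digraph $D$ of Section 3.1. For any ordering of the nodes, with prefixes $U_t$, call $\max_t|\partial U_t|$ its *width*. By Lemma 3.1, some ordering has width at most $r$.

The minimum width is the directed vertex separation number of $D$, which equals its directed pathwidth. Kintali, Kothari and Kumar [13] compute in polynomial time a directed path decomposition whose width is within a factor $O(\log^{3/2}n)$ of the optimum. We allow randomization only in this step. Apply their algorithm to the reverse of $D$, and list the nodes by first appearance in a bag. This yields an ordering of width $w=O(r\log^{3/2}n)$.

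For this ordering, let $F_t$ be the set of columns contained in $U_t$. The following procedure builds a triangular submatrix $T$.

```
procedure SWEEP(M)
  begin
    p := 0; T := empty; B := empty;
    for t := 1 to n do
      begin
        B' := a largest nonsingular submatrix of M[U_t \ U_p, F_t \ F_p];
        if B' is triangular then B := B'
        else begin append B to T; B := empty; p := t end   {reset}
      end {for};
    append B to T
  end {Sweep}.
```

The matrix $B'$ is found by Gaussian elimination. Triangularity is tested by repeatedly deleting a column with a single nonzero entry, together with the row of that entry. The appended matrices are the diagonal blocks of a block triangular submatrix, so $T$ is triangular. The nodes not covered by $T$ are the roots of a traversal, and it remains to count them.

The matrices $B'$ that cause resets are also the diagonal blocks of a block triangular submatrix, and each has root number at least 1. So there are at most $s(M)$ resets.

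The columns $F_t$ are independent and contained in $U_t$. They include $g_v$ for each $v\in U_t\setminus\partial U_t$, so there are at least $t-w$ of them. Deleting the rows $U_p$ lowers their rank by at most $p$, and it turns the columns $F_p$ into zero. Thus every $B'$ has order at least $(t-p)-w$.

The resets cut the ordering into at most $s(M)+1$ segments. By the last estimate, $T$ misses at most $w+1$ nodes in each segment. The number of roots is therefore at most $(s(M)+1)(w+1)$, and Theorem 3.1 gives the stated bound. □

**Remarks.** The best exponent in Theorem 4.2 lies between $r$ and $3r^2\log^2(8r)$; we have not determined it. Theorem 6.1(iii) concerns the pivot rule of [5], and it makes no claim about other pricing rules. For arbitrary multipliers, Theorems 3.1 and 4.1 bound the number of terms in a subdeterminant but not their size. Whether a fixed root bound implies polynomially many pivots in that case is left open.
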